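# Trading Communication for Computation in Extensive-Form Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team facing an adversary in an extensive-form game can be optimized in polynomial time if its members communicate at every move. The problem is NP-hard if they can only correlate before the play. We ask how much communication removes the hardness. We let any teammate call a *huddle*, in which the team, unseen by the adversary, pools its history and adopts a new plan. For a game tree with $N$ nodes and any $k\ge0$, we compute a protocol that holds at most $k$ huddles per play and guarantees at least the optimal correlated value. The running time is $2^{O(N^{1/(k+1)})}$ times a polynomial. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for every fixed $k$, even with two teammates. Under the same hypothesis, the number of huddles at which the task becomes polynomial is $(1\pm o(1))\log N/\log\log N$, even if a constant fraction of the correlated value is accepted. By contrast, attaining the value of unrestricted communication can take $\Omega(N)$ huddles. We also give algorithms that match the best protocol with any given number of huddles by using additional ones.

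## 1 Introduction

In an adversarial team game, players with a common utility function face a single opponent (von Stengel and Koller 1997). Celli and Gatti (2018) studied these games in extensive form and found that their complexity depends on the team's equipment. With a *communication device*, which hears from the teammates and advises them at every move, an equilibrium (TMECom) can be computed in polynomial time. With a *correlation device*, which only distributes plans before the play, computing an equilibrium (TMECor) is NP-hard.

Later work has mostly accepted the second model and attacked its hardness. It uses better column generation (Farina et al. 2021), or representations that are exponential only in the information the teammates do not share (Zhang and Sandholm 2022; Zhang, Farina, and Sandholm 2023; Carminati et al. 2026). The worst case remains exponential in the size of the tree.

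The two results of Celli and Gatti suggest another route. A patrol under radio silence may be able to break it once or twice. If it cannot afford to compute a TMECor, it may hope to earn as much by talking a little. We therefore ask: *how many times must a computationally bounded team communicate in order to do as well as a computationally unbounded silent team?*

Synchronization at the request of one agent is a standard model in decentralized planning (Xuan, Lesser, and Zilberstein 2001), and Kartik et al. (2022) study it in the presence of an adversary. The idea that synchronization can ease planning is due to earlier work. Nair et al. (2004) force agents to synchronize within a fixed number of steps, and Goldman and Zilberstein (2008) use communication to decompose decentralized MDPs. Closest in spirit to our question, Bedaywi et al. (2026) efficiently find near-optimal protocols for two-agent communication problems at the price of sending more bits. We know of no earlier bound, upper or lower, on the number of synchronizations needed to match the TMECor value in a given time.

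**Original contributions.** We define protocols with a budget of huddles that the adversary does not observe. Let $v_b$ be the team's value with budget $b$, so that $v_0$ is the TMECor value, and let $N$ be the number of nodes of the tree. For all $b,k\ge0$ and any number of teammates, we obtain the following guarantees.

| Value guaranteed | Huddles per play | Time, up to a polynomial factor |
|---|---|---|
| TMECor value $v_0$ | $k$ | $2^{O(N^{1/(k+1)})}$ |
| $v_b$ | $2b+k$ | $2^{O(N^{1/(k+1)})}$ |
| $v_b$ | $b+k$ | $N^{O(N^{1/(k+1)})}$ |

Thus one huddle replaces $2^{O(N)}$ by $2^{O(\sqrt N)}$, and $\log N/\log\log N$ huddles give polynomial time. Each algorithm solves one linear program. The tree may have depth linear in $N$, and each teammate decides whether to call a huddle from her own information alone.

We then prove lower bounds under the Exponential Time Hypothesis (ETH), for algorithms that return a protocol together with its value. For fixed $b$ and $k$, the exponent in the first row is optimal up to a constant factor, and the exponent in the third row up to a factor $O(\log N)$. Moreover, with $(1-\varepsilon)\log N/\log\log N$ huddles, no polynomial-time algorithm guarantees even a constant fraction of the TMECor value.

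## 2 Preliminaries

We consider a finite extensive-form game $\Gamma$ with perfect recall, played by a team $T$ and an adversary $\mathcal A$. Chance moves are allowed. The tree has $N$ nodes, including its set of leaves $L$, and $|\Gamma|$ is the encoding length of the game. The team maximizes a rational utility $U_T$, and the adversary minimizes it. Each action $a$ belongs to exactly one information set $h(a)$. By perfect recall, no information set occurs twice on a path. Logarithms are in base 2.

The adversary plays in sequence form (von Stengel 1996). Her strategies are the vectors $r_{\mathcal A}\ge0$ with $F_{\mathcal A}r_{\mathcal A}=f_{\mathcal A}$. For a leaf $l$, we write $q_{\mathcal A}(l)$ for her sequence at $l$, and $p(l)$ for the product of the chance probabilities on the path to $l$.

The *history* $\theta(x)$ of a node $x$ is the ordered list of team actions on the path to $x$. The histories form a tree $\Theta$, rooted at the empty list $\emptyset$, and $|\Theta|\le N$. We say that $\tau$ *extends* $\sigma$ if $\sigma$ is a prefix of $\tau$, possibly equal to it. A *decision point* is a pair $d=(\theta,h)$, where $h$ is a team information set containing a node with history $\theta$. The set of decision points is $D$.

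A correlation device draws one action for every team information set. A communication device draws one action for every decision point. The resulting maxmin values are $v_{\rm Cor}$ and $v_{\rm Com}$.

The device of Celli and Gatti receives the *set* of past reports. This set determines the ordered history if the game is *timeable*, that is, if its information sets can be numbered increasingly along every path (Jakobsen, Sørensen, and Conitzer 2016). In other games we assume that reports carry their order, so that the pooled team has perfect recall.

We use the following standard fact.

**Lemma 1 (Separators).** *Given a rooted tree with $w$ vertices and an integer $t\ge1$, one can find in polynomial time at most $w/t$ vertices whose removal leaves components with fewer than $t$ vertices each.*

**Proof.** While at least $t$ vertices remain, select a deepest vertex whose remaining subtree has at least $t$ vertices, and discard that subtree. There are at most $w/t$ selections. Each component lies either in the final remainder or in the subtree that a child of a selected vertex had when it was discarded. Both have fewer than $t$ vertices. $\square$

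## 3 Huddles, Equilibria, and Inefficiency

A *partial plan* is a set $\pi$ of team actions with at most one action from each information set. It *covers* $h$ if it contains an action of $h$. It is *total* if it covers every team information set.

**Definition 1 (Huddle protocol).** A *pure protocol* $P$ consists of an initial partial plan $\pi_\emptyset$ and, for every $d=(\theta,h)\in D$, a partial plan $\pi_d$ that covers $h$. When a teammate has to move at $h$, she proceeds as follows.

- If the plan in force covers $h$, she plays its action and does not communicate.
- Otherwise she calls a *huddle*. The team learns the current decision point $d$, the plan in force is replaced by $\pi_d$, and she plays its action at $h$.

The adversary observes neither the plans nor the huddles.

We say that $P$ *reaches* the history $a_1\cdots a_j$ if the team plays these actions when $h(a_1),\dots,h(a_j)$ occur in this order. Let $y_P\in\{0,1\}^\Theta$ be the indicator vector of the reached histories. The protocol has *budget* $b$ if it holds at most $b$ huddles along each of them.

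A *protocol* with budget $b$ is a distribution over pure protocols with budget $b$, sampled by the correlation device before the play. Its *realization* is $y=\mathbb E[y_P]$. These realizations form a polytope $Y_b$.

**Definition 2 (TMEHud).** A *Team-maxmin equilibrium with $b$ huddles* is a saddle point of

$$v_b=\max_{y\in Y_b}\ \min_{r_{\mathcal A}}\ \sum_{l\in L}p(l)\,U_T(l)\,y(\theta(l))\,r_{\mathcal A}(q_{\mathcal A}(l)).$$

The inner minimum is the *value* of a protocol with realization $y$. It can be computed from $y$ in polynomial time.

A pure protocol with budget 0 is a joint plan, specified wherever it is needed. At the other extreme, an empty initial plan and plans $\pi_d$ with one action each produce a huddle at every move. This gives the following.

**Property 1 (Interpolation).** $v_{\rm Cor}=v_0\le v_1\le\dots\le v_N=v_{\rm Com}$.

One might try to answer our question by computing a TMECom and implementing it with few huddles. The next example rules this out. It uses a *spy* in the sense of Celli and Gatti: a teammate whose information sets are singletons with one action.

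**Example 1 (Ladder).** The game has $n$ stages. In stage $i$:

- The adversary chooses *on* or *off*.
- If she chooses *on*, player 1, a spy, moves.
- Player 2 guesses the adversary's choice, at an information set $h_i$ that contains both cases.

A wrong guess ends the game with utility 0. A correct *off* ends it with utility 1. A correct *on* leads to the next stage, or to a final leaf of utility 1 if $i=n$. The tree has $N=7n+1$ nodes. We have $v_n=v_{\rm Com}=1$, since player 2 can call a huddle at every $h_i$.

Fix a pure protocol, and call the play in which the adversary always chooses *on* the *main line*. Then:

$(*)$ *If the team wins when the adversary first chooses* off *in stage $i$, then the main line enters stage $i$, and in that stage it either contains a huddle or is lost.*

Indeed, the two plays agree before stage $i$. The plan in force at the start of that stage cannot prescribe *on* at $h_i$, because the *off* play is won. So player 2 cannot guess *on* on the main line without a huddle.

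By $(*)$, a pure protocol with budget $k$ wins for at most $k+1$ values of $i$. If the adversary draws $i$ uniformly, the team gets at most $(k+1)/n$. Hence

$$\frac{v_{\rm Com}}{v_k}\ \ge\ \frac{N-1}{7(k+1)}.$$

Even a constant fraction of $v_{\rm Com}$ can therefore require $\Omega(N)$ huddles.

## 4 Matching a TMEHud with Extra Huddles

A large budget does not by itself make optimization easy. The following is proved in the Appendix.

**Theorem 2 (TMEHud complexity).** *Deciding whether $v_b=1$ is NP-hard with two teammates and utilities in $\{0,1\}$. This holds for every fixed $b$, and also on instances with $b\ge N/227$.*

We therefore compare a protocol with the optimum for a smaller budget. We first show how to optimize over protocols whose plans come from a given list. We then construct short lists that can reproduce every protocol, at the price of a few more huddles.

**Menu representation.** An *option* is a pair $o=(\sigma,\pi)$, where $\sigma\in\Theta$ and $\pi$ is a partial plan that contains the last action of $\sigma$, if there is one. A pure protocol *issues* the option $(\emptyset,\pi_\emptyset)$ at the start. At a huddle held at $d=(\theta,h)$ it issues $(\theta a,\pi_d)$, where $a$ is the action of $\pi_d$ at $h$. Define

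$$Z(o)=\{\tau\in\Theta:\ \tau\text{ extends }\sigma\text{ using only actions of }\pi\},$$

$$E(o)=\{(\tau,h)\in D:\ \tau\in Z(o)\text{ and }\pi\text{ does not cover }h\}.$$

Thus $Z(o)$ contains the histories reached under $o$, and $E(o)$ contains the points at which the next huddle is called.

A *menu* $M$ is a set of options with at least one option $(\sigma,\pi)$ for every $\sigma\in\Theta$. Let $M_\emptyset$ contain its options with $\sigma=\emptyset$. For $d=(\theta,h)$, let $M_d$ contain those with $\sigma=\theta a$ for an action $a$ of $h$.

Fix a budget $K$. After the $K$-th huddle the team must remain silent, so we fix a total extension $\bar\pi$ of every partial plan $\pi$. For $o=(\sigma,\pi)$, put $Z_i(o)=Z(o)$ if $i<K$, and $Z_K(o)=Z(\sigma,\bar\pi)$.

The linear program MENU-MAXMIN has nonnegative variables $z_0(o)$ for $o\in M_\emptyset$, and $z_i(o)$ for $o\in M\setminus M_\emptyset$ and $1\le i\le K$. All other $z_i(o)$ are zero. The vectors $y$ and $u$ are free. The program maximizes $f_{\mathcal A}^\top u$ subject to

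$$
\begin{aligned}
&\sum_{o\in M_\emptyset}z_0(o)=1, &&&&(1)\\
&\sum_{o\in M_d}z_i(o)=\sum_{o:\,d\in E(o)}z_{i-1}(o) &&\forall d\in D,\ 1\le i\le K, &&(2)\\
&y(\tau)=\sum_{i=0}^K\ \sum_{o:\,\tau\in Z_i(o)}z_i(o) &&\forall\tau\in\Theta, &&(3)\\
&(F_{\mathcal A}^\top u)(q)\le\sum_{l:\,q_{\mathcal A}(l)=q}p(l)U_T(l)\,y(\theta(l)) &&\forall\text{ sequences }q\text{ of }\mathcal A. &&(4)
\end{aligned}
$$

Constraints (1)–(3) are flow constraints of the kind used for DAG-form decision problems by Zhang, Farina, and Sandholm (2023). Let $Y(M,K)$ be the set of vectors $y$ that they allow. By linear programming duality, MENU-MAXMIN finds a point of $Y(M,K)$ of maximum value.

**Lemma 3 (Menus).**

1. *If a pure protocol $P$ has budget $K$ and issues only options of $M$, then $y_P\in Y(M,K)$.*
2. *Every solution of (1)–(3) describes a protocol with budget $K$ and realization $y$.*

**Proof.** For part 1, let $z_i(o)$ indicate that $P$ issues $o$ at its $i$-th huddle, where the start counts as $i=0$. Then (1) holds. The execution of $P$ along a given history is unique. Hence both sides of (2) indicate that $P$ holds its $i$-th huddle at $d$. Likewise, a history is reached if and only if it lies in $Z(o)$ for an issued option $o$, and this option and its index $i$ are unique.

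To obtain (3), it remains to consider an option $o=(\sigma,\pi)$ issued with $i=K$. The budget forces $E(o)=\emptyset$. So no action of $\bar\pi\setminus\pi$ is ever needed, and $Z_K(o)=Z(o)$.

For part 2, draw an initial option according to $z_0$. Independently for each pair $(d,i)$, draw an option of $M_d$ with probability proportional to $z_i$, choosing arbitrarily if all the weights vanish. Issue it if the $i$-th huddle is held at $d$. When $i=K$, including the case $K=0$, use $\bar\pi$ in place of $\pi$. Once the draws are fixed, the number of a huddle at $d$ is determined by $d$. So the draws define a pure protocol $P$ with budget $K$.

Let $I_i(o)$ indicate that $o$ is drawn and used with index $i$. We show by induction that $\mathbb E[I_i(o)]=z_i(o)$. The case $i=0$ is immediate. For $i\ge1$ and $o\in M_d$,

$$I_i(o)=\mathbf 1[o\text{ is drawn for }(d,i)]\cdot\sum_{o':\,d\in E(o')}I_{i-1}(o').$$

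The sum depends only on draws with index below $i$, so the two factors are independent. By induction and (2), the sum has expectation $\sum_{o''\in M_d}z_i(o'')$. The claim follows.

Finally, $y_P(\tau)=\sum_i\sum_{o:\,\tau\in Z_i(o)}I_i(o)$, as in part 1. Taking expectations and using (3) gives $\mathbb E[y_P]=y$. $\square$

**Shadow protocols.** Let $J$ be a set of extensions of $\sigma$. We write $\langle\sigma,J\rangle$ for the pair $(\sigma,\pi)$ in which $\pi$ consists of the last action of $\sigma$, if any, and all actions that follow $\sigma$ in members of $J$. This pair is an option whenever $\pi$ is a partial plan. It specifies only the paths from $\sigma$ to $J$.

Let $P$ be a pure protocol that reaches $\sigma$. Let $\pi$ be the plan under which $P$ plays the last action of $\sigma$, or its initial plan if $\sigma=\emptyset$. Put $Z_P(\sigma)=Z(\sigma,\pi)$. This is the subtree, rooted at $\sigma$, of the histories that $P$ reaches from $\sigma$ without a further huddle.

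A *shadow* of $P$ is a pure protocol $P'$ built from the root downwards as follows. At the start, let $\sigma=\emptyset$. At a huddle of $P'$ at $(\theta,h)$, let $\sigma=\theta a$, where $a$ is the action that $P$ plays there. In both cases, $P'$ issues $\langle\sigma,J\rangle$ for some $J\subseteq Z_P(\sigma)$.

**Lemma 4 (Shadows).** *Every such choice of the sets $J$ defines a pure protocol, and $y_{P'}=y_P$. Suppose that $P'$ issues $\langle\sigma,J\rangle$ and then issues $\langle\sigma',J'\rangle$ at its next huddle. Then that huddle is of one of two kinds.*

- *Inherited: $P$ holds a huddle at the same decision point.*
- *Extra: $\sigma'\in Z_P(\sigma)$, $Z_P(\sigma')\subseteq Z_P(\sigma)$, and no member of $J$ extends $\sigma'$.*

**Proof.** We argue by induction along a play. The plan of $\langle\sigma,J\rangle$ is a subset of the plan $\pi$ that $P$ has in force, so it is a partial plan. As long as $P'$ is silent, $P$ is therefore silent too and plays the same actions. At a huddle, $P'$ plays the action of $P$ by definition. Hence $y_{P'}=y_P$.

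Let the next huddle of $P'$ be at $(\tau,h)$. Then $\tau\in Z_P(\sigma)$. If $\pi$ does not cover $h$, the huddle is inherited. Otherwise $P$ keeps $\pi$ and plays some $a'\in\pi$. Then $\sigma'=\tau a'\in Z_P(\sigma)$ and $Z_P(\sigma')\subseteq Z_P(\sigma)$. If a member of $J$ extended $\sigma'$, the plan of $\langle\sigma,J\rangle$ would contain $a'$, and no huddle would have been called. $\square$

The teammates need not notice when the play leaves the paths to $J$. Until one of them meets an uncovered information set, they keep playing the actions of $P$ anyway.

**Main algorithm.** We now choose the sets $J$ so that every extra huddle makes progress. Put

$$s=\lfloor N^{1/(k+1)}\rfloor+1,\qquad\text{so that}\qquad |\Theta|<s^{k+1}.$$

We use a multilevel tree partition of a familiar kind (see, e.g., Frederickson 1985). Given a *rank* for each history, an *$i$-component* is a connected component of the forest induced by the histories of rank at least $i$.

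**Lemma 5 (Ranks).** *Ranks in $\{0,\dots,k\}$ can be assigned in polynomial time so that, in every $i$-component, the histories of rank $i$ number at most $2(s-1)$ and are closed under taking longest common prefixes.*

**Proof.** We proceed in rounds $i=0,\dots,k$. Before round $i$, every component of the unranked histories has fewer than $s^{k+1-i}$ vertices. Apply Lemma 1 to each component with $t=s^{k-i}$. This selects at most $s-1$ vertices in it. Close this set under longest common prefixes, which stays within the component and at most doubles its size. Give rank $i$ to the resulting histories. The remaining components have fewer than $s^{k-i}$ vertices. In particular, nothing remains after round $k$. $\square$

> **Algorithm 1.** HUDDLE$(\Gamma,b,k)$
>
> 1. Build $\Theta$ and rank it by Lemma 5.
> 2. Enumerate every history $\sigma$, every $e$ between 0 and the rank of $\sigma$, every set $R$ of rank-$e$ extensions of $\sigma$ in its $e$-component, and every extension $\zeta$ of $\sigma$.
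> 3. Put $\langle\sigma,R\cup\{\zeta\}\rangle$ in $M$ whenever it is an option.
> 4. Solve MENU-MAXMIN with $K=2b+k$, and return the protocol of Lemma 3 and its value.

**Theorem 6 (Main trade-off).** *For all $b,k\ge0$, the menu of Algorithm 1 satisfies*

$$Y_b\subseteq Y(M,2b+k)\subseteq Y_{2b+k}.$$

*The algorithm runs in time $2^{O(N^{1/(k+1)})}\,\mathrm{poly}(|\Gamma|)$ and returns a protocol with budget $2b+k$ and value at least $v_b$. In particular, for $b=0$ it guarantees $v_{\rm Cor}$ with at most $k$ huddles.*

**Proof.** A history has fewer than $N$ actions, so we may assume $b,k\le N$. Taking $R=\emptyset$ and $\zeta=\sigma$ shows that $M$ is a menu. Step 2 enumerates at most $(k+1)N^24^{s-1}$ tuples, which gives the running time. The second inclusion is part 2 of Lemma 3.

For the first inclusion, let $P$ be a pure protocol with budget $b$. By convexity and Lemmas 3 and 4, it suffices to construct a shadow of $P$ that has budget $2b+k$ and issues only options of $M$.

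Along each history we keep a counter $e$, initially 0. An extra huddle increases it by 1. An inherited huddle replaces it by $\max(e-1,0)$. We maintain two invariants whenever the shadow is about to issue an option for a history $\sigma$:

- **(I1)** Every member of $Z_P(\sigma)$ has rank at least $e$.
- **(I2)** Every extension of $\sigma$ has rank at least $e-1$.

Both hold at the start. Since $\sigma\in Z_P(\sigma)$, (I1) implies $e\le k$.

*Choice of the option.* Let $R$ be the set of rank-$e$ members of $Z_P(\sigma)$. By (I1), the connected set $Z_P(\sigma)$ lies in the $e$-component of $\sigma$, and so does $R$.

If $\sigma$ has no extension of rank $e-1$, put $\zeta=\sigma$. Otherwise, let $\eta$ be the longest common prefix of all such extensions. By (I2) they lie in one $(e-1)$-component, so $\eta$ has rank $e-1$ by Lemma 5. Thus $\eta$ extends $\sigma$, and $\eta\notin Z_P(\sigma)$ by (I1). Let $\zeta$ be the longest prefix of $\eta$ that lies in $Z_P(\sigma)$.

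The shadow issues $\langle\sigma,R\cup\{\zeta\}\rangle$, which belongs to $M$. Let $\sigma'$ be the history for which it issues its next option.

*Inherited huddle.* By (I2), all extensions of $\sigma'$ have rank at least $\max(e-1,0)$. This gives both invariants for the new counter.

*Extra huddle.* By Lemma 4, $Z_P(\sigma')\subseteq Z_P(\sigma)$ and no member of $R$ extends $\sigma'$. So every member of $Z_P(\sigma')$ has rank at least $e+1$, which is the new (I1).

For the new (I2), we must exclude an extension of $\sigma'$ of rank $e-1$. Such a history would also extend $\eta$, so one of $\sigma'$ and $\eta$ would be a prefix of the other.

- If $\eta$ is a prefix of $\sigma'$, then $\eta\in Z_P(\sigma)$, because $\sigma'\in Z_P(\sigma)$. This is a contradiction.
- If $\sigma'$ is a prefix of $\eta$, then $\zeta$ extends $\sigma'$ by the choice of $\zeta$. This contradicts Lemma 4.

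*Counting.* Along any history there are at most $b$ inherited huddles, and each lowers $e$ by at most 1. Since $e$ starts at 0 and never exceeds $k$, there are at most $b+k$ extra huddles. The total is at most $2b+k$. $\square$

The menu does not depend on the utilities. For $b=0$, invariant (I2) is not needed, so $\zeta$ and the closure in Lemma 5 can be dropped. The menu then has at most $(k+1)\,N\,2^{N^{1/(k+1)}}$ options.

Taking $k=\lfloor\log N/\log\log N\rfloor$, for $N\ge4$, gives $N^{1/(k+1)}\le\log N$. Algorithm 1 then runs in polynomial time. In a timeable game the huddles are also short. Each teammate reports her last action, which identifies her whole sequence, and the reply is an index into $M$. Each of these messages has $O(\log N)$ bits.

**Additive overhead.** A larger menu removes the factor 2 in front of $b$.

**Theorem 7 (Additive trade-off).** *For all $b,k\ge0$, a protocol with budget $b+k$ and value at least $v_b$ can be computed in time $N^{O(N^{1/(k+1)})}\,\mathrm{poly}(|\Gamma|)$. In particular, for every fixed $\varepsilon>0$, budget $b+\lfloor\varepsilon\log N\rfloor$ suffices for polynomial time.*

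**Proof.** Again assume $b,k\le N$. Let $M$ contain all options $\langle\sigma,J\rangle$ with $|J|\le s-1$. Then $|M|\le N^s$. We solve MENU-MAXMIN with $K=b+k$. As before, it suffices to give every pure protocol $P$ with budget $b$ a shadow with budget $b+k$ that issues only options of $M$.

Let $w(\tau)$ be the number of extensions of $\tau$, and let $e$ count the extra huddles so far. We maintain $w(\sigma)<s^{k+1-e}$ whenever an option is issued for $\sigma$. This holds at the start. It implies $e\le k$, because $w(\sigma)\ge1$.

Let $J$ be the set of maximal elements, in the prefix order, of

$$\{\tau\in Z_P(\sigma):\ w(\tau)\ge s^{k-e}\}.$$

Distinct members of $J$ have disjoint sets of extensions. Hence $|J|\,s^{k-e}\le w(\sigma)<s^{k+1-e}$, and $\langle\sigma,J\rangle\in M$. The shadow issues this option.

Let $\sigma'$ be the history of its next option. After an inherited huddle, $w(\sigma')\le w(\sigma)$ and $e$ is unchanged. After an extra huddle, $\sigma'\in Z_P(\sigma)$ and no member of $J$ extends it, so $w(\sigma')<s^{k-e}$. The invariant is preserved in both cases. There are therefore at most $b$ inherited and $k$ extra huddles.

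For the last claim, $k=\lfloor\varepsilon\log N\rfloor$ gives $s\le2^{1/\varepsilon}+1$. $\square$

## 5 Optimality of the Trade-Off

Suppose that an algorithm returns a protocol with budget $b+k$ and value at least $v_b$, together with that value or with the realization. Then it distinguishes games with $v_b=1$ from games with $v_{b+k}<1$. We bound the time needed for this decision. The proofs are in the Appendix.

Both theorems hold for timeable games with two teammates, no chance moves, and utilities in $\{0,1\}$. All algorithms are deterministic.

**Theorem 8 (Exact matching).** *Assume ETH.*

1. *There is a constant $c>0$ such that, for all fixed $b,k\ge0$, no algorithm distinguishes $v_b=1$ from $v_{b+k}<1$ in time $2^{cN^{1/(k+1)}}\mathrm{poly}(N)$.*
2. *For all fixed $b\ge0$ and $\varepsilon\in(0,1)$, no polynomial-time algorithm does so with $k=\lfloor(1-\varepsilon)\log N/\log\log N\rfloor$.*

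Settling for a constant fraction of the TMECor value gains little.

**Theorem 9 (Approximate matching).** *Assume ETH, and fix $\varepsilon,\gamma\in(0,1)$.*

1. *For every fixed $k\ge0$, no algorithm distinguishes $v_{\rm Cor}=1$ from $v_k\le\gamma$ in time $2^{N^{1/(k+1)-\varepsilon}}\mathrm{poly}(N)$.*
2. *No polynomial-time algorithm does so with $k=\lfloor(1-\varepsilon)\log N/\log\log N\rfloor$.*

Together with Theorem 6, these results locate the threshold for polynomial time, including its leading constant. Under ETH, matching $v_{\rm Cor}$ in polynomial time takes

$$(1\pm o(1))\,\frac{\log N}{\log\log N}$$

huddles in the worst case. The same number is needed and suffices for matching a constant fraction of $v_{\rm Cor}$ with nonnegative utilities, and for matching $v_b$ with any fixed $b$.

## 6 Conclusions

Under ETH, the hardness of the TMECor decays at a precise rate once the team may talk: $k$ huddles replace the exponent of the running time by its $(k+1)$-th root. Polynomial time is reached at about $\log N/\log\log N$ huddles, far below the linear number that the TMECom value can require.

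Our bounds leave a gap for positive $b$. With budget exactly $b+k$, the upper and lower bounds differ by a factor $\log N$ in the exponent. We also do not know whether budget $b+O(\log N/\log\log N)$ suffices in polynomial time for every $b$. It would be useful to study huddles that the adversary can detect, and to test the menus on benchmark games, which we have not done.

## Appendix: Proofs of the Theorems

**Label cover.** An instance $G$ consists of a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a set of accepted pairs of labels for each edge. Its value $\mathrm{val}(G)$ is the largest fraction of edges satisfied by a labeling of the vertices. We use three facts.

- **(F1)** Under ETH, there is $c_0>0$ such that 3-SAT with $n$ clauses cannot be decided in time $O(2^{c_0n})$ (Impagliazzo, Paturi, and Zane 2001).
- **(F2)** A 3-CNF formula with $n$ clauses gives an instance with $|\mathcal E|\le3n$ and $\Sigma=\{0,1\}^3$, whose value is 1 if and only if the formula is satisfiable. To see this, join each clause to its variables. Accept a pair of labels if the clause's label is a satisfying assignment of that clause and gives the variable the first bit of the variable's label.
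- **(F3)** For every fixed $\delta>0$, a polynomial-time reduction maps a 3-CNF formula with $n$ clauses to an instance with $|\mathcal E|\le n^{1+o(1)}$ and $|\Sigma|$ bounded by a function of $\delta$. The value is 1 if the formula is satisfiable, and at most $\delta$ otherwise (Moshkovitz and Raz 2010).

**The layered game.** In the *gadget* of $G$, the adversary picks an edge. Player 1 sees only its left endpoint and labels it. Player 2 then sees only its right endpoint and labels it. The utility is 1 if the pair is accepted, and 0 otherwise. The gadget has

$$g=1+|\mathcal E|\,(1+|\Sigma|+|\Sigma|^2)$$

nodes. For the instances of (F2), $g\le220n$.

Gadgets of this type go back to Koller and Megiddo (1992) and von Stengel and Forges (2008). We nest them in the way that Celli and Gatti use to amplify the hardness of best responses.

To build $\Gamma(G,b,\ell)$, take the ladder with $b$ stages, which is a single leaf if $b=0$. Replace its final leaf by a gadget. This is layer 1. For $j<\ell$, replace every winning leaf of layer $j$ by a fresh gadget with its own information sets. These gadgets form layer $j+1$.

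All nodes of a gadget share the path to its root, so the game has perfect recall. It is timeable, and it has $N\le7b+g^\ell$ nodes.

**Lemma 10.** *Let $0\le k<\ell$. The following hold in $\Gamma(G,b,\ell)$.*

1. *If $\mathrm{val}(G)=1$, then $v_b=1$.*
2. *If $\mathrm{val}(G)<1$, then $v_{b+k}<1$.*
3. *If $b=0$ and $\mathrm{val}(G)\le\delta$, then $v_k\le2^\ell\delta^{\ell-k}$.*

**Proof.** For part 1, let every plan contain the spy's actions and prescribe a satisfying labeling in all gadgets. The initial plan covers no $h_i$. The plan issued at $h_i$ also contains the correct guess there, and covers no other $h_j$. The team always wins, with at most $b$ huddles.

For the other parts, fix a pure protocol. When the play enters a gadget, the plan in force defines a partial labeling of $G$. This labeling is fixed before the adversary picks the edge. The team can win the gadget without a huddle only if the labeling satisfies that edge. This is the case for at most a fraction $\mathrm{val}(G)$ of the edges.

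For part 2, suppose that the protocol wins every play. By $(*)$ in Example 1, whose proof does not depend on what follows the ladder, it holds at least $b$ huddles on the way to layer 1. In each layer the adversary can pick an edge that the current partial labeling does not satisfy, and this forces another huddle. Some play therefore has at least $b+\ell>b+k$ huddles.

So every pure protocol with budget $b+k$ loses some play. Against a fixed fully mixed adversary, each of these finitely many protocols earns less than 1. Hence $v_{b+k}<1$.

For part 3, let the adversary pick edges independently and uniformly. Let $S_j$ be the event that the play enters layer $j$ and wins it without a huddle. Conditioned on the edges picked in earlier layers, $S_j$ has probability at most $\delta$. Thus any $\ell-k$ given events $S_j$ occur together with probability at most $\delta^{\ell-k}$. A protocol with budget $k$ wins only if at least $\ell-k$ of these events occur. A union bound over the at most $2^\ell$ choices finishes the proof. $\square$

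**Proof of Theorem 2.** Use (F2) and Lemma 10 with $\ell=1$ and $k=0$. Then $v_b=1$ if and only if the formula is satisfiable. This works for any fixed $b$. It also works for $b=n$, in which case $N\le227n$. $\square$

**Proof of Theorem 8.** Let $G$ be obtained by (F2) from a formula with $n\ge b$ clauses.

For part 1, take $\ell=k+1$. Then $N\le7b+(220n)^{k+1}\le(227n)^{k+1}$. Put $c=c_0/228$. By Lemma 10, the supposed algorithm decides satisfiability in time $2^{227cn}\mathrm{poly}(n)=O(2^{c_0n})$. This contradicts (F1).

For part 2, take $\ell=\lceil n^{1-\varepsilon/2}\rceil$. Since $g\le n^{1+o(1)}$,

$$\log N\le(1+o(1))\,\ell\log n=o(n). \tag{5}$$

The function $x/\log x$ is increasing for $x\ge3$, so

$$\frac{\log N}{\log\log N}\le(1+o(1))\,\frac{\ell\log n}{\log\ell}\le(1+o(1))\,\frac{\ell}{1-\varepsilon/2}.$$

As $(1-\varepsilon)/(1-\varepsilon/2)<1-\varepsilon/2$, for all large $n$ we obtain

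$$k\le(1-\varepsilon/2)\,\ell. \tag{6}$$

In particular $k<\ell$, and Lemma 10 applies. By (5), building the game and running a polynomial-time algorithm on it take time $2^{o(n)}$. This contradicts (F1). $\square$

**Proof of Theorem 9.** Take $b=0$ and obtain $G$ by (F3), so that $g\le n^{1+o(1)}$. A satisfiable formula gives $v_{\rm Cor}=1$.

For part 1, take $\ell=k+1$ and $\delta=\gamma\,2^{-\ell}$. By Lemma 10, an unsatisfiable formula gives $v_k\le\gamma$. Since $N\le n^{k+1+o(1)}$, we have $N^{1/(k+1)-\varepsilon}=o(n)$. The supposed algorithm would decide satisfiability in time $2^{o(n)}$, contradicting (F1).

For part 2, take $\ell=\lceil n^{1-\varepsilon/2}\rceil$ and $\delta=2^{-4/\varepsilon}$. Estimates (5) and (6) used only $g\le n^{1+o(1)}$, so they still hold. An unsatisfiable formula therefore gives

$$v_k\le2^\ell\,\delta^{\varepsilon\ell/2}=2^{-\ell}\le\gamma$$

for all large $n$. By (5), a polynomial-time algorithm would again decide satisfiability in time $2^{o(n)}$, contradicting (F1). $\square$
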